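\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\zup}{\hat\zeta^{\rm up}}
\newcommand{\zlo}{\hat\zeta^{\rm lo}}

\begin{document}

\begin{center}
{\Large \bf Certifying the Cure Threshold in the Yakovlev Promotion Time Model under Log-Concavity in Log Time}\\[0.3cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\small
\noindent Cure models are often fitted after choosing a cure threshold, a time beyond which a surviving patient is regarded as cured. This paper studies what censored data can establish about that time in the Yakovlev promotion time model. The threshold of a patient is defined as the time at which the chance of a later failure falls to $\epsilon$. We assume that the effect of $d$ regularly distributed covariates lies in a known H\"older ball of smoothness $s\ge d/2$, that the density of the log promotion time is log-concave beyond a known point, and that censoring is conditionally independent and leaves a positive fraction at risk at an early landmark time. Follow-up need not be sufficient, and no cured subject need be observed. Combining local polynomial fits with failure counts on intervals, we construct confidence sets that cover all thresholds and all cure rates simultaneously in finite samples. The sets are nearly optimal at each interior distribution of the model. No valid procedure that uses fewer subjects by a factor of order $\log^4 n$ can reliably exclude a value that they retain. Under bounded and insufficient follow-up, a finite threshold can be certified exactly when follow-up passes the mode of the log-concave part. Rates, and for Weibull baselines exact constants, are derived.
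\end{abstract}

\section{Introduction}

For many diseases, some of the treated patients never relapse. Patients then want to know when they can consider themselves cured, and investigators want to know whether a study has run long enough to tell them. A standard framework for these questions is the Yakovlev promotion time (YPT) cure model (Yakovlev and Tsodikov (1996); Chen et al. (1999)),
\begin{equation}
S_T(t|X)=\exp\{-\theta(X)F(t)\}, \label{model}
\end{equation}
where $T\le\infty$ is the failure time, $X$ is a covariate vector, and $F$ is the distribution function of the promotion time, with density $f$. The cure rate is $\exp\{-\theta(x)\}$. A patient who is failure-free at time $t$ fails later with probability $1-e^{-R(t|x)}$, where
\[
R(t|x)=\theta(x)\{1-F(t)\}
\]
is the residual hazard. Following the time-to-cure criterion of Boussari et al. (2018), we define the cure threshold at tolerance $\epsilon\in(0,1)$ by
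\begin{equation}
\zeta_\epsilon(x)=\inf\{t\ge0:\ 1-e^{-R(t|x)}\le\epsilon\}. \label{zeta}
\end{equation}

Theory for (\ref{model}) commonly assumes that there is a time within the follow-up after which nobody fails, or that some cured subjects are observed (Zeng et al. (2006); Portier et al. (2018)). Lin and Huang (2019) estimate $\theta(\cdot)$ by local polynomials with a parametric $F$, and label as cured those who outlive a threshold such as the largest failure time. They find that the fitted cure rates move with the threshold. They leave open how to estimate it by a statistical criterion and how its choice affects the cure rates. We take up both questions, without a parametric $F$ and without assuming sufficient follow-up.

Several lines of work are related. Maller and Zhou (1994) test for sufficient follow-up using the plateau of the Kaplan--Meier curve; see Maller et al. (2024) for later developments. Yuen and Musta (2024) give asymptotic tests of whether a high quantile of the uncured lies within the follow-up, under a monotone tail density. Escobar-Bach and Van Keilegom (2019) and Beirlant et al. (2025) extrapolate the cure rate by extreme value theory, and Silva-Resende et al. (2026) estimate the necessary follow-up parametrically. For complete samples, Hanson and Koopmans (1964) obtain tolerance limits beyond the largest observation under an increasing hazard rate. We are not aware of nonparametric confidence bounds for (\ref{zeta}) that are valid in finite samples under insufficient follow-up, nor of an optimality theory for such bounds.

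Some restriction on $F$ is necessary, because otherwise any amount of hazard could lie after the end of the study. We assume that the density of the \emph{logarithm} of the promotion time is log-concave beyond a known point $\log t_1$. With $t_1=0$ this already includes all exponential, Weibull, gamma, generalized gamma, log-normal and log-logistic distributions. With $t_1>0$ the early hazard is arbitrary. We also assume a known H\"older bound of order $s\ge d/2$ for the covariate effect, a covariate density bounded above and below, and conditionally independent censoring that leaves a positive fraction at risk at a landmark time.

Under these assumptions we construct simultaneous confidence sets for all thresholds, residual hazards and cure rates (Theorem 1). The main result, Theorem 2, shows that they are optimal at \emph{each} interior distribution of the model, up to a factor of order $\log^4n$ in the sample size. The same procedure achieves this for every admissible tail of $F$, every pattern of follow-up after the landmark, and every $\epsilon$, however small. Theorem 3 determines when a study of bounded length can certify a finite threshold.

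Confidence sets that combine interval statistics with a shape restriction go back to Hengartner and Stark (1995) and D\"umbgen (2003); Walther et al. (2022) treat log-concave densities. Our benchmark is a local version of the Hellinger modulus of Donoho and Liu (1991). Cai et al. (2013) attain such a benchmark for the value of a monotone or convex regression function. Compton and Valiant (2025) attain it up to logarithms, by interval counts, for the center of a mixture of symmetric log-concave densities. The new tool here is Lemma 3, which does this for integrals of a log-concave function.

Section 2 describes the procedure and states the theorems. Section 3 works out three examples, and Section 4 returns to the kidney transplant study of Lin and Huang (2019). Section 5 discusses limitations. The conditions and all proofs are in the Appendix.

\section{Methodology}
\subsection{Estimation}

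We observe $2n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C)$, $\Delta=I(T<C)$, $C\in(0,\infty]$ is the censoring time, and $X\in[0,1]^d$. Put $V=\log Y$. Fix a landmark $t_0\in(0,\infty)$, let $v_0=\log t_0$, and define
\[
a(x)=\theta(x)F(t_0),\qquad \lambda(v)=e^vf(e^v)/F(t_0).
\]
In log time the hazard is $a(x)\lambda(v)$. Writing $\lambda(I)=\int_I\lambda$ for a set $I$, we have
\[
R(t|x)=a(x)\,\lambda((\log t,\infty)).
\]
The baseline $\lambda$ belongs to the class $\cL$ of nonnegative integrable functions that are log-concave on $(\log t_1,\infty)$ and have integral one over $(-\infty,v_0]$. Conditions (A) in the Appendix require in particular that $1/L\le a\le L$ for a known constant $L$. They place no upper bound on $\theta$, so the cure rate may be arbitrarily close to zero.

Fix $\alpha\in(0,1/4)$ and put
\[
\kappa=\log(n/\alpha),\qquad \delta=(\kappa/n)^{s/(2s+d)}.
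\]
Subjects $1,\dots,n$ are used to estimate $a(\cdot)$ locally. Subjects $n+1,\dots,2n$ are used to constrain $\lambda$ globally.

For a bandwidth $h$ with $1/h$ an integer, partition $[0,1]^d$ into cubes $K$ of side $h$ with lower corners $x_K$. For $x\in K$ let $\bu(x)$ be the vector of monomials in $(x-x_K)/h$ of degree at most $p=\lceil s\rceil-1$. The local polynomial version of Aalen's estimator (Li and Doss (1995)) is
\begin{equation}
\hat a_h(x)=\sum_{j\le n:\,X_j\in K}\Delta_jI(V_j\le v_0)\,\bu(x)^T\bB_K(V_j)^{-}\bu(X_j),\qquad x\in K, \label{ahat}
\end{equation}
where $\bB_K(v)=\sum_{j\le n:\,X_j\in K}I(V_j\ge v)\bu(X_j)\bu(X_j)^T$ and $\bB^-$ is the Moore--Penrose inverse. As in Lin and Huang (2019), a small bandwidth serves the global part and a larger one serves the curve itself. For $n\ge c_1\kappa$, let $h_1$ and $h_2$ be the smallest reciprocals of integers that are at least $(c_1\kappa/n)^{1/d}$ and $(c_1\kappa/n)^{1/(2s+d)}$, respectively.

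In the second half of the sample, the number at risk and the total exposure are
\[
r(v)=\sum_{i>n}I(V_i\ge v),\qquad y(v)=\sum_{i>n}I(V_i\ge v)\,a(X_i).
\]
Let $\hat y(v)$ be $\sum_{i>n}I(V_i\ge v)\hat a_{h_1}(X_i)$, truncated to the range $[r(v)/L,\,Lr(v)]$.

\begin{lemma}
Under conditions (A), there are constants $c_0$ and $c_1$, depending only on $(d,s,L)$, such that for $n\ge c_1\kappa$, with probability at least $1-\alpha/2$,
\[
\sup_x|\hat a_{h_2}(x)-a(x)|\le c_0\delta
\qquad\mbox{and}\qquad
\sup_v\big|\sqrt{\hat y(v)}-\sqrt{y(v)}\big|\le c_0\sqrt\kappa .
\]
\end{lemma}
The second bound says that the exposure is known about as accurately as a Poisson count of the same size. It needs no smoothness of the censoring distribution in $x$.

Let $N(I)$ be the number of subjects $i>n$ with $\Delta_i=1$ and $V_i\in I$, and let
\[
q=1+\sqrt{\log\{2(n+1)(n+2)/\alpha\}}.
\]

\begin{lemma}
Under conditions (A), with probability at least $1-\alpha/2$, every interval $I$ satisfies $\big|\sqrt{N(I)}-(\int_Iy\lambda)^{1/2}\big|\le q$.
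\end{lemma}

The two lemmas lead to the following procedure.
\begin{itemize}
\item[1.] Let $\hat A(x)=\{b\in[1/L,L]:\ |b-\hat a_{h_2}(x)|\le c_0\delta\}$.
\item[2.] Let $y_\pm(v)$ be $(\sqrt{\hat y(v)}\pm c_0\sqrt\kappa)_+^2$, truncated to $[r(v)/L,\,Lr(v)]$.
\item[3.] Let $\hat\cL$ consist of those $\mu\in\cL$ for which, on every interval $I$,
\begin{equation}
\Big(\int_Iy_-\mu\Big)^{1/2}-q\ \le\ \sqrt{N(I)}\ \le\ \Big(\int_Iy_+\mu\Big)^{1/2}+q. \label{accept}
\end{equation}
\item[4.] Retain at $x$ the curves $t\mapsto b\,\mu((\log t,\infty))$ with $b\in\hat A(x)$ and $\mu\in\hat\cL$.
\item[5.] A \emph{target} $\chi$ is either $R(t|x)$, for some $t\ge0$ and $x$, or $\zeta_\epsilon(x)$, for some $\epsilon$ and $x$. Report the set $\hat I(\chi)$ of its values over the retained curves.
\end{itemize}
If $n<c_1\kappa$, take $\hat A(x)=[1/L,L]$ and $\hat\cL=\cL$. The cure rate is $\exp\{-R(0|x)\}$, so it is covered by the case $t=0$. We write $\zlo$ and $\zup$ for the infimum and supremum of $\hat I(\zeta_\epsilon(x))$. A patient with covariate $x$ is declared cured at time $\zup$, which is infinite when the data do not support a finite threshold.

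A candidate $\mu$ that passes (\ref{accept}) may cross $\lambda$ many times, and interval counts do not detect such oscillation. The next lemma shows that the oscillation can be removed without changing the integral of $\mu$ or losing log-concavity.

\begin{lemma}
Let $\lambda$ and $\mu$ be integrable log-concave functions on $\mathbb R$, let $B$ be an interval, and let $\omega>0$. Suppose that $|\sqrt{\mu(I)}-\sqrt{\lambda(I)}|\le\omega$ for every interval $I\subset B$. Then there is a log-concave $\mu^*$, equal to $\mu$ outside $B$ and positive wherever $\mu$ is, such that $\mu^*(B)=\mu(B)$ and
\[
\int_B(\sqrt{\mu^*}-\sqrt\lambda)^2\le C_0\,\omega^2\log^2\{2+\lambda(B)/\omega^2\},
\]
where $C_0$ is an absolute constant.
\end{lemma}

\subsection{Finite-Sample and Asymptotic Properties}

Let $\cP$ be the class of laws of $(T,C,X)$ that satisfy (\ref{model}) and conditions (A). A confidence set or bound is \emph{honest} if its coverage is at least $1-\alpha$ at every law in $\cP$.

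\begin{theorem}
For every $n$ and every $P\in\cP$, with probability at least $1-\alpha$, we have $\chi(P)\in\hat I(\chi)$ simultaneously for all targets $\chi$.
\end{theorem}

Theorem 1 gives a guarantee for each covariate value: with confidence $1-\alpha$, every patient who is declared cured has probability at most $\epsilon$ of a later failure. It also bounds the effect of a threshold on the cure rate. Since $S_T(\zeta|x)=e^{-\theta(x)}e^{R(\zeta|x)}$, counting all survivors at $\zeta$ as cured overstates the cure rate by the factor $e^{R(\zeta|x)}$. The coverage is simultaneous, so the bound on this factor remains valid when $\zeta$ is chosen from the data, for example as the largest failure time.

We now turn to optimality. Let $\cP^\circ$ be the set of \emph{interior} laws, namely those $P\in\cP$ with
\[
a\ge2/L,\qquad \|a\|_s\le L/2,\qquad \theta\le L,
\]
where $\|\cdot\|_s$ is the H\"older norm. This adds no restriction on censoring or on the shape of $F$. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, computed for one observation $(Y,\Delta,X)$, and define the nonrandom set
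\[
I_P(\chi;\rho)=\{\chi(Q):\ Q\in\cP,\ H(P,Q)\le\rho,\ (X,C)\mbox{ has the same law under $Q$ and $P$}\}.
\]

\begin{theorem}
There is a constant $C_1$, depending only on $(d,s,L)$, such that the following holds for every $n$ and every $P\in\cP^\circ$.\\
(a) On an event $\Omega_n$ of probability at least $1-\alpha-1/n$, simultaneously for all targets $\chi$,
\[
\chi(P)\in\hat I(\chi)\subset I_P\big(\chi;\,C_1\kappa^2/\sqrt n\big).
\]
(b) Any honest confidence set for a single target $\chi$, based on $m$ subjects, contains each given point of $I_P(\chi;\rho)$ with $P$-probability at least $1-\alpha-\rho\sqrt m$.\\
Consequently, on $\Omega_n$, the sets $\hat I(\chi)$ contain only values that no honest procedure with $m\le\alpha^2n/(C_1^2\kappa^4)$ subjects excludes with probability greater than $2\alpha$.
\end{theorem}

Part (b) is the usual two-point bound, and the content of the theorem is that part (a) nearly matches it. The comparison is made at the true law and not at the worst law in a class. The competitor may know the distribution of $(X,C)$, and may be designed for this particular $P$, $x$ and $\epsilon$, as long as it is honest. Thus the sets $I_P(\chi;\rho)$ describe what a study can establish about cure in this model, up to a logarithmic factor in its size.

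For the remaining results we fix $P\in\cP^\circ$, $\alpha$ and $x$, and let $n\to\infty$. The $O$ and $o$ terms are nonrandom and may depend on the fixed quantities. Let $\tau$ be the right endpoint of the distribution of $C$. Suppose that follow-up is bounded and insufficient, and that it reaches the log-concave part:
\begin{equation}
\tau<\infty,\qquad F(t_1)<F(\tau)<1. \label{insuff}
\end{equation}
Let $\beta=-1-\tau f'(\tau-)/f(\tau)$, so that $-\beta$ is the left derivative of $\log\lambda$ at $\log\tau$. If $\beta>0$, define
\[
R^+(t|x)=\theta(x)\Big[\{F(\tau)-F(t)\}_++\frac{\tau f(\tau)}{\beta}\min\{1,(\tau/t)^\beta\}\Big],
\]
and let $\zeta^+$ be the threshold (\ref{zeta}) computed from $R^+$.

\begin{theorem}
Let $P\in\cP^\circ$ satisfy (\ref{insuff}).\\
(a) If $\beta\le0$, then, whatever the sample size, every honest upper bound for $\zeta_\epsilon(x)$ is infinite with probability at least $1-\alpha$. Likewise, an honest lower bound for the cure rate is positive with probability at most $\alpha$.\\
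(b) Let $\beta>0$ and fix $\epsilon<1-e^{-R^+(t_1|x)}$. Every honest upper bound for $\zeta_\epsilon(x)$ is at least $\zeta^+$ with probability at least $1-\alpha$, and $\zup\le\zeta^++o(1)$ on $\Omega_n$.\\
(c) In the setting of (b), suppose that $\log\lambda$ has a continuous negative second derivative near $\log\tau$, and that $P(C\ge\tau-u)\asymp u^\nu$ as $u\downarrow0$ for some $\nu\ge0$. Then on $\Omega_n$,
\[
\zup\le\zeta^++O\big\{(\kappa/n)^{1/(5+\nu)}+(\kappa/n)^{s/(2s+d)}\big\}.
\]
For some $c>0$ and all large $n$, every honest upper bound based on the $2n$ subjects exceeds $\zeta^++c\{n^{-1/(5+\nu)}+n^{-s/(2s+d)}\}$ with probability at least $1-2\alpha$.
\end{theorem}

Theorem 3 gives a simple criterion under (\ref{insuff}). Cure can be certified if and only if the hazard multiplied by time is falling when the study ends. For a Weibull baseline this means $F(\tau)>1-e^{-1}$, and for a log-normal or log-logistic baseline it means $F(\tau)>1/2$. Before that point, more patients cannot make up for short follow-up. After it, the extrapolation term in (c) is, up to a logarithm, of order $n^{-1/5}$ when a positive fraction is followed to $\tau$, and of order $n^{-1/6}$ under uniform accrual.

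\section{Examples}

The following examples concern long follow-up. Each assumes $P\in\cP^\circ$, and each is proved in the Appendix. The procedure is not told which case holds.

\medskip
\noindent{\bf Example 1: cure rates under sufficient follow-up}\\
Suppose that $P(C=\infty)>0$, as in Lin and Huang (2019), or that $F(t_1)<1$ and $F(t)=1$ for some $t<\tau$. On $\Omega_n$ the confidence sets for the cure rate have diameter $O\{(\log n/n)^{s/(2s+d)}\}$, uniformly in $x$. This is the usual uniform rate of nonparametric regression (Stone (1982)). Hence, in these cases, the protection against insufficient follow-up costs nothing in rate.

\medskip
\noindent{\bf Example 2: a sharp threshold}\\
Suppose that $F(\zeta_0)=1$ and $1-F(\zeta_0-u)\asymp u^k$ as $u\downarrow0$, where $\max(t_0,t_1)<\zeta_0<\tau$. Take $\epsilon=n^{-D}$ with $D>1$. On $\Omega_n$ both $\zlo$ and $\zup$ lie within $O\{(\kappa/n)^{1/k}\log n\}$ of $\zeta_0$. For some $c>0$ and all large $n$, every honest interval has length at least $cn^{-1/k}$ with probability at least $1-3\alpha$.

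\medskip
\noindent{\bf Example 3: Weibull baseline and the largest failure time}\\
Suppose that $F(t)=1-\exp\{-(\gamma t)^k\}$, and that $P(C\ge t)=\exp[-\{\nu+o(1)\}(\gamma t)^k]$ as $t\to\infty$ for some $\nu\ge0$. Take $\epsilon=n^{-D/(1+\nu)}$ with $D>0$, and put $D_+=\max(D,1)$. On $\Omega_n$,
\begin{equation}
\frac{\zlo}{\zeta_\epsilon(x)}\ge D_+^{-1/k}-o(1),\qquad
\frac{\zup}{\zeta_\epsilon(x)}\le\Big(\frac{e^{D_+-1}}{D_+}\Big)^{1/k}+o(1). \label{weib}
\end{equation}
Both constants are exact. For the ends of any honest interval, each reverse inequality holds up to $o(1)$ with probability at least $1-\alpha-o(1)$. The largest failure time is asymptotically equivalent to the threshold with $D=1$. For a stricter tolerance, $D>1$, the earliest certifiable threshold is asymptotically $e^{(D-1)/k}$ times the largest failure time.

\section{Implications for the Kidney Transplant Data}

Lin and Huang (2019) analyze 863 kidney transplant patients who were followed for at most about 9.5 years. They use the largest failure time, 3147 days, as the threshold and obtain an exponential baseline with rate $8.4\times10^{-5}$ per day. For this baseline $F(\tau)\approx0.25$, well below $1-e^{-1}\approx0.63$, and $\beta\approx-0.7$.

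If the fitted baseline were the truth, Theorem 3(a) would apply. No study of that length, however large, could then certify a finite threshold or a positive cure rate over $\cP$. The follow-up would have to exceed the fitted mean of 32.6 years. This calculation concerns the fitted distribution and is not a reanalysis of the data. It suggests that the reported cure rates depend heavily on the exponential form and on the labeling of long-term survivors.

\section{Discussion}

We have shown that, under conditions (A), the cure threshold can be inferred from the data together with the cure rates, with nearly the best accuracy available at each interior distribution. The proofs of Theorems 1 and 2 use only the transformed time $v$. They apply unchanged if $\log t$ is replaced by another known smooth increasing map of $(0,\infty)$ onto $\mathbb R$. Like any basis for extrapolation, log-concavity after the end of follow-up cannot be checked from the data.

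Several limitations remain. We do not claim that the factor $\log^4n$ is the smallest possible. The procedure requires $s$, $L$, $t_0$ and $t_1$, and we have not treated $s<d/2$. The constants $c_0$ and $c_1$ can be traced through the proof of Lemma 1 but have not been optimized, and we report no numerical study. Finally, the exact ends of $\hat I(\chi)$ solve a nonconvex problem, for which we give no algorithm. Conservative upper bounds are available in closed form by applying (\ref{accept}) to two adjacent intervals and using (\ref{tail}) below.

\section{Appendix}

\noindent{\bf Conditions (A):} The constants $s$, $L\ge2$, $t_0\in(0,\infty)$ and $t_1\in[0,\infty)$ are known.
\begin{enumerate}
\item[(A1)] $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$.
\item[(A2)] $T$ and $C$ are independent given $X$, and $P(C>t_0|X)\ge1/L$.
\item[(A3)] $a\ge1/L$ and $\|a\|_s\le L$, where $s\ge d/2$. Here $\|a\|_s$ is the maximum of the supremum norms of the derivatives of orders $0,\dots,p$ and the $(s-p)$-H\"older constants of those of order $p=\lceil s\rceil-1$.
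\item[(A4)] $F$ has a density on $(0,\infty)$, and $\lambda$ is log-concave on $(\log t_1,\infty)$. It may vanish on part or all of that half-line.
\end{enumerate}

Through the proof of Theorem 2, the symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $(d,s,L)$. In Lemma 3 they hide absolute constants. We use three standard facts.
\begin{itemize}
\item[(F1)] If $W$ is the terminal value of a martingale started at zero, with jumps at most $b$ in absolute value and predictable variation at most $\sigma^2$, then $P(|W|\ge z)\le2\exp[-z^2/\{2(\sigma^2+bz)\}]$ (van de Geer (1995), Lemma 2.1).
\item[(F2)] A counting process with a continuous compensator is, possibly on an enlarged probability space, a unit Poisson process evaluated at the compensator (Aalen and Hoem (1978)).
\item[(F3)] Integrating a log-concave function over some of its variables gives a log-concave function (Pr\'ekopa (1973)).
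\end{itemize}

\medskip
\noindent{\bf Proof of Lemma 1}\\
Let $h$ be either bandwidth and put $M=nh^d\ge c_1\kappa$. By (A2) and (A3), $P(V\ge v_0|X)\ge e^{-L}/L$. With (A1), the smallest eigenvalue of $E\bB_K(v_0)$ is therefore at least $2c'M$, for some $c'>0$ depending only on $(d,s,L)$. Each entry of $\bB_K(v_0)$ is a sum of independent terms in $[0,1]$ with total variance at most $LM$. There are at most $n$ cubes. For $c_1$ large, Bernstein's inequality shows that, except with probability $\alpha/8$, every cube has two properties: it contains at most $2LM$ subjects of each half, and the smallest eigenvalue of $\bB_K(v_0)$ is at least $c'M$.

Condition on the covariates of the first half and on the whole second half, and suppose that the first property holds. For $x\in K$ and $j\le n$ put
\[
w_j(v,x)=\bu(x)^T\bB_K(v)^{-1}\bu(X_j)\,I(X_j\in K,\ V_j\ge v)
\]
if the smallest eigenvalue of $\bB_K(v)$ is at least $c'M$, and $w_j(v,x)=0$ otherwise. These weights are predictable, and $|w_j|\lesssim1/M$. The processes
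\[
m_j(v)=\Delta_jI(V_j\le v)-a(X_j)\,\lambda((-\infty,\min(v,V_j)])
\]
are martingales without common jumps. Let $W(x)=\sum_j\int_{-\infty}^{v_0}w_j(v,x)\,dm_j(v)$.

The matrix $\bB_K(v)$ decreases in $v$. Under the second property, the weights thus reproduce polynomials of degree $p$ at every $v\le v_0$. Taylor's theorem gives $|\sum_jw_j(v,x)a(X_j)-a(x)|\lesssim h^s$. Since $\lambda((-\infty,v_0])=1$, it follows from (\ref{ahat}) that
\begin{equation}
|\hat a_h(x)-a(x)-W(x)|\lesssim h^s. \label{decomp}
\end{equation}

Take $h=h_2$. On each cube $W(x)=\bu(x)^T\xi_K$, and each coordinate of $\xi_K$ has jumps $\lesssim1/M$ and predictable variation $\lesssim1/M$. By (F1) and a union bound, $\sup_x|W(x)|\lesssim\sqrt{\kappa/M}\lesssim\delta$ except with probability $\alpha/8$. Also $h_2^s\lesssim\delta$. This proves the first bound.

Take $h=h_1$. Let $\mathcal S$ be one of the at most $n$ nonempty risk sets of the second half, with $r$ members, of which $r_K\le2LM$ lie in $K$. The martingale $\sum_{i\in\mathcal S}W(X_i)$ has jumps $\lesssim\max_Kr_K/M\lesssim1$ and predictable variation $\lesssim\sum_Kr_K^2/M\lesssim r$. By (F1), its absolute value is $\lesssim\sqrt{\kappa r}+\kappa$ for all $\mathcal S$, except with probability $\alpha/8$. Since $s\ge d/2$, we have $rh_1^s\lesssim r\sqrt{\kappa/n}\le\sqrt{\kappa r}$. Truncation does not increase the error, so (\ref{decomp}) gives $|\hat y-y|\lesssim\sqrt{\kappa r}+\kappa$. If $r\ge\kappa$, divide by $\sqrt y\ge\sqrt{r/L}$. If $r<\kappa$, use $y,\hat y\le L\kappa$. This proves the second bound. The four exceptional events have total probability at most $\alpha/2$.

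\medskip
\noindent{\bf Proof of Lemma 2}\\
The failure count of the second half has compensator $\int_{-\infty}^vy\lambda$. Let $0=\Gamma_0<\Gamma_1<\cdots$ be the arrival times of the Poisson process in (F2). For a gamma variable of shape $k$, the Chernoff exponent at $g$, in either tail, is $g-k-k\log(g/k)\ge(\sqrt g-\sqrt k)^2$. A union bound over $(n+1)(n+2)/2$ pairs shows that, except with probability $\alpha/2$,
\[
\big|\sqrt{\Gamma_j-\Gamma_i}-\sqrt{j-i}\big|\le q-1\qquad(0\le i<j\le n+1).
\]
Suppose that $i$ failures precede $I$ and that $N(I)=k$. Then $i+k\le n$ and $\int_Iy\lambda\le\Gamma_{i+k+1}-\Gamma_i$. If $k\ge1$, then also $\int_Iy\lambda\ge\Gamma_{i+k}-\Gamma_{i+1}$. The lemma follows because $\sqrt{k+1}-\sqrt k\le1$.

\medskip
\noindent{\bf Proof of Lemma 3}\\
Divide both functions by $\omega^2$, so that $\omega=1$. Call $\int_I(\sqrt{\mu^*}-\sqrt\lambda)^2$ the \emph{cost} on $I$. For an interval $I\subset B$ and $0<z\le1$, the hypothesis gives
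\begin{equation}
z^2\lambda(I)\le1\quad\mbox{whenever}\quad\mu(I)\ge(1+z)^2\lambda(I)\ \mbox{ or }\ \mu(I)\le(1-z)^2\lambda(I). \label{weak}
\end{equation}

\emph{Step 1: one interval.} Let $J=[v_-,v_+]\subset B$ lie in the interior of both supports, and put $m=\lambda(J)$. Suppose that for some $z_0\in(0,1]$,
\begin{equation}
\mu\le(1+z_0)^2\lambda\ \mbox{ at $v_-$ and $v_+$},\qquad z_0^2m\le4. \label{ends}
\end{equation}
We change $\mu$ on $J$ at cost $\lesssim\log(2+m)$, keeping log-concavity, positivity, the two end values and $\mu(J)$.

Put $\varphi=\log\lambda$ and $\eta=2\log(1+z_0)$. Let $\ell$ be the chord of $\log\mu$ over $J$, let $\ell_\pm$ be supporting lines of $\log\mu$ at $v_\pm$, and let $\bar\ell=\min(\ell_-,\ell_+)$. Then $\ell\le\log\mu\le\bar\ell$ on $J$, with equality at the ends. Define on $J$
\[
\psi_\sigma=\begin{cases}(1+\sigma)(\varphi+\eta)-\sigma\ell,&-1\le\sigma\le0,\\ \varphi+\eta+\sigma,&\sigma\ge0,\end{cases}
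\qquad\quad \mu_\sigma=\exp\{\min(\psi_\sigma,\bar\ell)\}.
\]
Each $\psi_\sigma$ is concave and, by (\ref{ends}), is at least $\log\mu$ at $v_\pm$. So $\log\mu_\sigma$ is concave, agrees with $\log\mu$ at $v_\pm$, and lies below $\ell_\pm$. Comparing one-sided slopes at $v_\pm$ shows that replacing $\mu$ by $\mu_\sigma$ on $J$ preserves log-concavity on $\mathbb R$. We have $\mu_{-1}=e^\ell\le\mu$, and $\mu_\sigma=e^{\bar\ell}\ge\mu$ for large $\sigma$. By continuity there is a $\sigma$ with $\mu_\sigma(J)=\mu(J)$. We take $\mu^*=\mu_\sigma$ on $J$.

To bound the cost, we use the following observation. If $g\ge0$ on $J$ and $\lambda(\{g>z\})\le2/z^2$ for $z_0\le z<1$, then
\begin{equation}
\int_J\min(g,1)^2\lambda\le z_0^2m+\int_0^12z\min(m,2/z^2)\,dz\lesssim\log(2+m). \label{layer}
\end{equation}
Apply this first to $g_-=(1-e^{(\bar\ell-\varphi)/2})_+\le1$. The set $\{g_->z\}$ is the union of the two sets $\{\ell_\pm-\varphi<2\log(1-z)\}$. These are intervals, because $\ell_\pm-\varphi$ is convex, and $\mu\le(1-z)^2\lambda$ on both. By (\ref{weak}) and (\ref{layer}), $\int_Jg_-^2\lambda\lesssim\log(2+m)$.

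\emph{Case $\sigma>0$.} Put $g_+=(\sqrt{\mu^*/\lambda}-1)_+$. The cost is $\int_J(g_-^2+g_+^2)\lambda$. Let $z_0\le z\le1$ and suppose that $I_z=\{g_+>z\}$ is nonempty. Then $2\log(1+z)<\eta+\sigma$, and so
\[
I_z=\{\ell_--\varphi>2\log(1+z)\}\cap\{\ell_+-\varphi>2\log(1+z)\}.
\]
Each function $\ell_\pm-\varphi$ is convex and is at most $\eta\le2\log(1+z)$ at one end of $J$. Hence both sets are intervals, and so is $I_z$. On $J\setminus I_z$ we have $\mu^*=e^{\bar\ell}\ge\mu$. Since $\mu^*(J)=\mu(J)$, this gives
\[
(1+z)^2\lambda(I_z)\le\mu^*(I_z)\le\mu(I_z).
\]
By (\ref{weak}), $\lambda(I_z)\le1/z^2$, so (\ref{layer}) applies to $g_+$. On the set where $g_+>1$,
\[
\int_{I_1}g_+^2\lambda\le\mu^*(I_1)\le\mu(I_1)\le\{\sqrt{\lambda(I_1)}+1\}^2\le4.
\]

\emph{Case $\sigma\le0$.} Put $\tilde\lambda=e^\eta\lambda$, $\tilde m=e^\eta m$ and $g=1-e^{\psi_\sigma}/\tilde\lambda$. The function $\psi_\sigma-\varphi-\eta=|\sigma|(\ell-\varphi-\eta)$ is convex and nonpositive at both ends. So $g$ is concave, with values in $[0,1]$. By (\ref{ends}) and the hypothesis, $\sqrt{\tilde m}-\sqrt{\mu(J)}\le z_0\sqrt m+1\le3$. Since $e^{\psi_\sigma}\ge\mu^*$,
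\[
\int_Jg\tilde\lambda\le\tilde m-\mu(J)\le6\sqrt{\tilde m}.
\]
We now use a classical moment inequality for increasing hazard rates. By (F3), the function $\pi(z)=\tilde\lambda(\{g\ge z\})/\tilde m$ is log-concave, and $\pi(0)=1$. Thus $\pi(z+z')\le\pi(z)\pi(z')$ for $z,z'\ge0$. Integrating over $z$ and $z'$ gives
\[
\int_Jg^2\tilde\lambda\le\frac2{\tilde m}\Big(\int_Jg\tilde\lambda\Big)^2\le72.
\]
As $1-\sqrt{1-g}\le g$, we obtain $\int_J(e^{\psi_\sigma/2}-\tilde\lambda^{1/2})^2\le72$. Also $\int_J(\tilde\lambda^{1/2}-\sqrt\lambda)^2=z_0^2m\le4$. Finally,
\[
|\sqrt{\mu^*}-\sqrt\lambda|\le g_-\sqrt\lambda+|e^{\psi_\sigma/2}-\sqrt\lambda|
\]
at every point of $J$. The cost is again $\lesssim\log(2+m)$.

\emph{Step 2: partition of $B$.} The part of $B$ where $\lambda$ or $\mu$ vanishes is covered by four intervals, on each of which one function is zero. Leaving $\mu$ unchanged there costs at most 4. What remains is an interval, and we are done if it has empty interior. Otherwise, by integrability, its interior contains a compact interval $B'$ such that leaving $\mu$ unchanged on the rest costs at most 1.

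On $B'$ the function $u=\sqrt{\mu/\lambda}-1$ is continuous. If $u>1$ on an interval $I$, then $\lambda(I)\le1$ and $\mu(I)\le4$, so leaving $\mu$ unchanged on $I$ costs at most 4. Let $E_k=\{v\in B':u(v)\le2^{-k}\}$. If $E_0$ is empty we are done. Otherwise let $k^*$ be the least integer $k\ge0$ with $4^k\ge\lambda(B)$, and let $\bar k$ be the largest $k\le k^*$ with $E_k$ nonempty. Put $e_k=\min E_k$ and $e_k'=\max E_k$, so that
\[
e_0\le e_1\le\cdots\le e_{\bar k}\le e'_{\bar k}\le\cdots\le e'_1\le e_0'.
\]

On $B'\setminus[e_0,e_0']$ we have $u>1$, and we leave $\mu$ unchanged. In the interiors of $[e_{k-1},e_k]$ and $[e'_k,e'_{k-1}]$ we have $u>2^{-k}$. By (\ref{weak}) these intervals have $\lambda$-mass at most $4^k$, so (\ref{ends}) holds with $z_0=2^{1-k}$. The middle interval $[e_{\bar k},e'_{\bar k}]$ has $\lambda$-mass at most $4^{\bar k+1}$, either because $\bar k=k^*$ or because $u>2^{-\bar k-1}$ on $B'$. There (\ref{ends}) holds with $z_0=2^{-\bar k}$.

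Apply Step 1 to the nondegenerate intervals one after another, each time using supporting lines of the current function. A change on one interval leaves the values on the others intact, and Step 1 uses the hypothesis only inside the interval being changed. There are at most $2k^*+1\lesssim\log\{2+\lambda(B)\}$ intervals. Summing their costs proves the lemma.

\medskip
\noindent{\bf Proof of Theorem 1}\\
There is nothing to prove if $n<c_1\kappa$. Otherwise, on the event of Lemma 1, $a(x)\in\hat A(x)$ for all $x$, and
\begin{equation}
y/L^2\le y_-\le y\le y_+,\qquad\sqrt{y_+}-\sqrt{y_-}\le2c_0\sqrt\kappa. \label{ypm}
\end{equation}
If the event of Lemma 2 also occurs, then $\lambda$ satisfies (\ref{accept}). The true curve is then retained at every $x$.

\medskip
\noindent{\bf Proof of Theorem 2}\\
For part (b), the total variation distance between samples of size $m$ from $P$ and $Q$ is at most $\sqrt mH(P,Q)$. The claim follows from coverage at $Q$. We prove part (a).

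If $n/\kappa$ is below any given constant, then $C_1\kappa^2/\sqrt n\ge\sqrt2$ for $C_1$ large. In that case each retained pair $(b,\mu)$ is realized by the law with $a\equiv b$ and baseline $\mu$, and we take $\Omega_n$ to be the event of Theorem 1. So assume that $n/\kappa$ is large. Put $G(v)=P(\log C\ge v)$ for $v\le\infty$, and $c_2=16e^L$.

\emph{Step 1: the event $\Omega_n$.} For $j\ge0$ let $u_j\le\infty$ be the largest $v$ with $nG(v)\ge2^jc_2\kappa$, if there is such a $v$. The maximum exists because $G$ is left-continuous. Since $\theta\le L$, the binomial variable $r(u_j)$ has mean at least $e^{-L}2^jc_2\kappa$. By Chernoff's bound it is below half its mean with probability at most $n^{-2}$. There are at most $n$ such $j$. By monotonicity, except with probability $1/n$,
\begin{equation}
y(v)\ge\frac{e^{-L}}{4L}\,nG(v)\qquad\mbox{whenever }nG(v)\ge c_2\kappa. \label{risk}
\end{equation}
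Let $\Omega_n$ be the intersection of this event with those of Lemmas 1 and 2. On $\Omega_n$ the true value of every target is covered.

\emph{Step 2: retained baselines are close to $\lambda$ on intervals.} We claim that on $\Omega_n$, for every $\mu\in\hat\cL$ and every interval $I$ whose right end $v\le\infty$ satisfies $nG(v)\ge c_2\kappa$,
\begin{equation}
\big|\sqrt{\mu(I)}-\sqrt{\lambda(I)}\big|\lesssim\sqrt{\kappa/\{nG(v)\}}. \label{star}
\end{equation}
First let $J$ be an interval on which $\bar y\le y\le2\bar y$, for some $\bar y\gtrsim\kappa$. By (\ref{accept}) and Lemma 2,
\[
\Big(\int_Jy_-\mu\Big)^{1/2}-2q\le\Big(\int_Jy\lambda\Big)^{1/2}\le\Big(\int_Jy_+\mu\Big)^{1/2}+2q.
\]
We have $q^2\lesssim\kappa$ and $\lambda(\mathbb R)=\theta/a\le L^2/2$. The left inequality and (\ref{ypm}) therefore give $\mu(J)\lesssim1$. By Minkowski's inequality and (\ref{ypm}), replacing $y_\pm$ by $y$ changes the outer terms by at most $2c_0\sqrt{\kappa\mu(J)}\lesssim\sqrt\kappa$. Hence $|(\int_Jy\mu)^{1/2}-(\int_Jy\lambda)^{1/2}|\lesssim\sqrt\kappa$. The same holds on every subinterval $J'\subset J$, and so
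\[
\Big|\int_{J'}y(\mu-\lambda)\Big|\lesssim\sqrt{\kappa\bar y}\,\big\{\sqrt{\mu(J)}+\sqrt{\lambda(J)}\big\}.
\]
Because $y$ is monotone, the sets $J_z=J\cap\{1/y>z\}$ are intervals. Moreover
\[
\mu(J)-\lambda(J)=\int_0^{1/\bar y}\Big\{\int_{J_z}y(\mu-\lambda)\Big\}dz.
\]
It follows that $|\sqrt{\mu(J)}-\sqrt{\lambda(J)}|\lesssim\sqrt{\kappa/\bar y}$.

By (\ref{risk}), the interval $I$ splits into intervals $J$ of this kind with $\bar y=2^je^{-L}nG(v)/(4L)$, $j\ge0$. The squared left side of (\ref{star}) is at most the sum of the corresponding squares over these pieces. Summing the geometric series proves (\ref{star}).

\emph{Step 3: a bound for $H$.} Let $Q\in\cP$ have components $(a_Q,\lambda_Q)$ and the same law of $(X,C)$ as $P$. Given $X$ and $C$, write $g,g_Q$ for the two hazards in log time and $S,S_Q$ for the survival functions. Since $(\sqrt{SS_Q})'=-\frac12(g+g_Q)\sqrt{SS_Q}$, the conditional squared Hellinger distance is
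\[
2-2\int_{-\infty}^{\log C}\sqrt{gg_QSS_Q}-2\sqrt{SS_Q}(\log C)=\int_{-\infty}^{\log C}\sqrt{SS_Q}\,(\sqrt g-\sqrt{g_Q})^2.
\]
This is at most 2, and revealing $C$ can only increase the distance. Write
\[
\sqrt g-\sqrt{g_Q}=\sqrt{a_Q}\,(\sqrt\lambda-\sqrt{\lambda_Q})+(\sqrt a-\sqrt{a_Q})\sqrt\lambda.
\]
Splitting the integral at any $v^*\le\infty$, we obtain
\begin{equation}
H^2(P,Q)\le2L\int_{-\infty}^{v^*}G\,(\sqrt\lambda-\sqrt{\lambda_Q})^2+L^2E\big\{\sqrt{a(X)}-\sqrt{a_Q(X)}\big\}^2+2P(\log C>v^*). \label{hell}
\end{equation}

\emph{Step 4: a nearby law with the same target.} Fix an outcome in $\Omega_n$, a point $x$, a retained pair $(b,\mu)$, and a time $t\ge0$. Take $v^*=u_0$, so that $nP(\log C>v^*)\le c_2\kappa$. Cut $(-\infty,v^*)$ at the points $u_j$, $v_0$, $\log t_1$ and $\log t$ that lie in it. This gives $\lesssim\log n$ open intervals $B$. On each of them $\bar g\le nG\le2\bar g$ for some $\bar g\in[c_2\kappa,n]$. By (\ref{star}), all subintervals of $B$ satisfy the inequality in Lemma 3, with $\omega^2$ a constant multiple of $\kappa/\bar g$.

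On the intervals $B$ to the right of $\log t_1$, apply Lemma 3 successively to the restrictions of $\lambda$ and $\mu$ to $(\log t_1,\infty)$, extended by zero. On an interval $B$ to the left of $\log t_1$ there is no shape constraint. There we keep $\mu$ if $\lambda(B)=0$. Otherwise we replace it by $(1-\eta)\{\mu(B)/\lambda(B)\}\lambda+\eta\mu$, which costs at most $2\omega^2$ for small $\eta>0$. Beyond $v^*$ we keep $\mu$.

Call the result $\lambda_Q$. It is positive wherever $\mu$ is, and it has the same integral as $\mu$ over each $B$. Hence $\lambda_Q\in\cL$ and $\lambda_Q((\log t,\infty))=\mu((\log t,\infty))$. Since $\lambda(B)/\omega^2\lesssim n$ for each $B$,
\[
n\int_{-\infty}^{v^*}G\,(\sqrt\lambda-\sqrt{\lambda_Q})^2\lesssim\kappa\log^3n\le\kappa^4.
\]

Next, $|b-a(x)|\le2c_0\delta$. Let $\phi$ be a fixed smooth function with compact support and $\phi(0)=1$. Put
\[
a_Q=a+\{b-a(x)\}\,\phi\{(\cdot-x)/h\},\qquad h=c_3\delta^{1/s}.
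\]
If the constant $c_3$ is large, and $n/\kappa$ is so large that $h\le1$, the added term has H\"older norm at most $1/L$. As $P\in\cP^\circ$, the function $a_Q$ satisfies (A3). Also $a_Q(x)=b$, and the middle term of (\ref{hell}) is $\lesssim\delta^2h^d\lesssim\kappa/n$.

Thus $Q\in\cP$, $H^2(P,Q)\lesssim\kappa^4/n$, and $R_Q(t|x)=b\,\mu((\log t,\infty))$. This proves (a) for the targets $R(t|x)$. For the target $\zeta_\epsilon(x)$, take $t$ to be the threshold of the retained curve. The two curves agree at $t$. If $t=0$, both thresholds are zero. If $t>0$, their common value is $-\log(1-\epsilon)$, and $\mu$ has positive mass in every left neighborhood of $\log t$. The same is then true of $\lambda_Q$, so the threshold under $Q$ is also $t$. This completes the proof.

\medskip
\noindent{\bf Proof of Theorem 3}\\
We first record a tail inequality of the kind used by Hanson and Koopmans (1964). Let $\mu\in\cL$, and let $I_1=[w-h,w]$ and $I_2=[w,w+h]$ lie to the right of $\log t_1$. Suppose that $\mu(I_1)>0$ and $\varrho=\mu(I_2)/\mu(I_1)<1$. By (F3), $v\mapsto\mu([v,v+h])$ is log-concave for $v\ge w-h$. It is therefore at most $\mu(I_2)\varrho^{(v-w)/h}$ for $v\ge w$. Summing over $v,v+h,\dots$ gives
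\begin{equation}
\mu((v,\infty))\le\frac{\mu(I_2)\,\varrho^{(v-w)/h}}{1-\varrho},\qquad v\ge w. \label{tail}
\end{equation}

Put $v_\tau=\log\tau$. By (A2), $v_\tau>v_0$. By (\ref{insuff}), $v_\tau$ is interior to the support of the log-concave part of $\lambda$. Changing $\lambda$ beyond $v_\tau$ does not change the law of the data.

(a) Continue $\log\lambda$ linearly beyond $v_\tau$ with slope $-\eta<0$. Since $\beta\le0$, the result is in $\cL$. As $\eta\downarrow0$, its residual hazard tends to infinity at every $t$. So its threshold tends to infinity and its cure rate tends to zero. Coverage at these laws proves (a).

(b) The linear continuation with slope $-\beta$ gives a baseline $\lambda^+\in\cL$ with residual hazard $R^+$. Coverage at this law proves the first claim.

For the second claim take $w=v_\tau-2h$. As $h\downarrow0$,
\begin{equation}
\lambda(I_2)=h\lambda(v_\tau)\{1+o(1)\},\qquad\lambda(I_2)/\lambda(I_1)=\exp[-h\{\beta+o(1)\}]. \label{two}
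\end{equation}
For fixed $h$ we have $G(v_\tau-h)>0$. By (\ref{star}), $\mu(I)-\lambda(I)\to0$ uniformly over $\mu\in\hat\cL$ and intervals $I\subset(-\infty,v_\tau-h]$. Use this up to $w$ and use (\ref{tail}) beyond $w$. Letting $n\to\infty$ and then $h\downarrow0$ shows that all retained curves are at most $R^+(t|x)+o(1)$, uniformly for bounded $t$. The condition on $\epsilon$ places $\log\zeta^+$ in the interior of the support of the log-concave part of $\lambda^+$. Hence $R^+$ has a continuous negative derivative near $\zeta^+$, and $\zup\le\zeta^++o(1)$.

(c) Repeat the argument with $h=(\kappa/n)^{1/(5+\nu)}$. The $o(1)$ terms in (\ref{two}) are now $O(h)$. For intervals in $(-\infty,v_\tau-h]$ the right side of (\ref{star}) is $O(h^{5/2})$. Thus $\mu(I_j)=\lambda(I_j)\{1+O(h^2)\}$ for $j=1,2$, and $\varrho=\exp\{-\beta h+O(h^2)\}$. All retained curves are therefore at most $R^+(t|x)+O(h+\delta)$, uniformly for bounded $t$. This gives the upper bound.

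For the lower bound let $\eta>0$ be small and put $h=\eta n^{-1/(5+\nu)}$. Define $\lambda_Q$ by replacing $\log\lambda$ beyond $v_\tau-h$ by its tangent at that point. For large $n$ we have $\lambda_Q\in\cL$ and $\lambda_Q\ge\lambda^+$. The negative second derivative gives $\log(\lambda_Q/\lambda^+)(v)\ge c'h(v-v_\tau)$ for $v\ge v_\tau$ and some $c'>0$. Define $a_Q$ by adding to $a$ a bump at $x$ of height $\eta n^{-s/(2s+d)}$ and width $n^{-1/(2s+d)}$.

Near $\zeta^+$, the difference $R_Q-R^+$ is then at least a positive multiple of $h+\eta n^{-s/(2s+d)}$. So is the difference of the two thresholds. On $[v_\tau-h,v_\tau]$ we have $\log(\lambda_Q/\lambda)=O(h^2)$. Hence (\ref{hell}) with $v^*=\infty$ gives $H^2(P,Q)=O(h^{5+\nu}+\eta^2/n)$. For small $\eta$ this is at most $\alpha^2/(2n)$, and Theorem 2(b) completes the proof.

\medskip
\noindent{\bf Derivations for Section 3}\\
\emph{Example 1.} Since $\sqrt{\kappa/n}\le\delta$ for large $n$, it suffices to show that $\mu(\mathbb R)=\lambda(\mathbb R)+O(\sqrt{\kappa/n})$ uniformly over $\hat\cL$. If $P(C=\infty)>0$, this is (\ref{star}) with $I=\mathbb R$. In the other case let $w$ be the right end of the support of $\lambda$. Fix $h$ with $\log t_1<w-h$ and $w+h<\log\tau$. By (\ref{star}), $\mu(I_1)\to\lambda(I_1)>0$ and $\mu(I_2)=O(\kappa/n)$. Then (\ref{tail}) gives $\mu((w,\infty))=O(\kappa/n)$. Apply (\ref{star}) to $(-\infty,w]$ to finish.

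\emph{Example 2.} Take $w=\log\zeta_0$, and let $h$ be a large constant multiple of $(\kappa/n)^{1/k}$. By (\ref{star}), $\mu(I_1)\ge\kappa/n$, $\mu(I_2)=O(\kappa/n)$ and $\varrho\le1/2$. The first inequality gives $\zlo\ge\zeta_0e^{-h}$, and (\ref{tail}) gives $\zup\le\zeta_0\exp\{O(h\log n)\}$.

Conversely, set $\lambda$ to zero after time $\zeta_0-\eta n^{-1/k}$. By (\ref{hell}), this gives a law with $H^2=O(\eta^k/n)$ and threshold at most $\zeta_0-\eta n^{-1/k}$. The true threshold is $\zeta_0-o(n^{-1/k})$. For small $\eta$, Theorem 2(b) and honesty show that an honest interval contains both values with probability at least $1-3\alpha$.

\emph{Example 3.} The map $t\mapsto(\gamma t)^k$ is affine in log time, so we may take $\gamma=k=1$. Put $t^\circ=(\log n)/(1+\nu)$. Then $\epsilon=e^{-Dt^\circ}$ and $\zeta_\epsilon(x)\sim Dt^\circ$. The expected number of observed failures after time $t$ is $n\exp[-\{1+\nu+o(1)\}t]$. Hence the largest failure time divided by $t^\circ$ tends to one in probability.

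Fix $\eta\in(0,1)$ and put $t'=(1-\eta)\min(D,1)\,t^\circ$, $w=\log t'$ and $h=1/t'$. Then $\lambda(I_j)\asymp e^{-t'}$ and $\lambda(I_2)/\lambda(I_1)\to e^{-1}$. Also $nG(w+h)e^{-t'}\ge n^{\eta/2}$ for large $n$. By (\ref{star}), $\mu(I_j)/\lambda(I_j)\to1$ uniformly over $\hat\cL$. Since $e^{-t'}/\epsilon\to\infty$, this gives $\zlo\ge t'$. By (\ref{tail}), at any $t\ge t'$ a retained curve is at most a constant multiple of
\[
\exp[-t'-\{1+o(1)\}\,t'\log(t/t')].
\]
Hence $\zup\le t'\exp\{Dt^\circ/t'-1+o(1)\}$. Letting $\eta\downarrow0$ proves (\ref{weib}).

For $D\le1$ the reverse inequalities follow from honesty. For $D>1$ take $0<\eta<D-1$ and $t''=(1+\eta)t^\circ$. Beyond $\log t''$, replace $\log\lambda$ either by $-\infty$ or by its tangent, which has slope $1-t''$. In both cases (\ref{hell}) gives $H^2\le n^{-1-\eta+o(1)}$. The first law has threshold at most $t''$. The second has threshold $t''\exp\{Dt^\circ/t''-1+o(1)\}$. Apply Theorem 2(b) and let $\eta\downarrow0$.

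\end{document}
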